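# A Converse to the Time Averaging Property of Imitation Dynamics with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a game has a unique interior equilibrium, then every solution of the delayed replicator equation that stays away from the boundary has this equilibrium as its time average, whatever the memory of the agents. We ask whether this property can be strengthened. For snowdrift games it cannot. Take any continuous periodic profile with values in $[0,1]$ and the equilibrium mean, and stretch it to a sufficiently long period. We show that it is uniformly approximated by an exponentially stable cycle for a suitable nonnegative memory of finite length. Hence, as the memory varies, the occupation measures of stable cycles are dense among all distributions with the equilibrium mean. With high probability, a large finite population started near such a cycle repeats the profile for an exponentially long time. With three or more strategies the property can be strengthened. We prove a covariance inequality for all memories and all solutions bounded away from the boundary. In every such game with a unique interior equilibrium, it excludes some profiles with the correct mean.

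## 1 Introduction

Evolutionary game dynamics are used in economics and biology to explain how a population of agents following simple rules comes to play an equilibrium. The population shares often fail to converge, and the equilibrium is then recovered through averaging. For the replicator equation with a unique interior equilibrium, every trajectory bounded away from the boundary of the simplex has this equilibrium as its time average (see, e.g., Hofbauer and Sigmund, 1998).

Aydogmus and Kang (2023) studied finite populations whose members compare payoffs computed from a weighted average of past states. They obtained replicator equations with distributed delay as the mean-field limit. In their Theorem 2 they showed that the time averaging property holds for every choice of weights. This independence is valuable, since the way agents weigh the past is rarely observable. Mean shares, however, determine neither the average payoff nor the fraction of time during which a strategy is in the majority. It is therefore natural to ask what else can be predicted from the game alone.

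The known results on two-strategy games concern particular memories. Tao and Wang (1997) and Alboszta and Miękisz (2004) showed that a long information lag destabilizes the mixed equilibrium. The cycles born at the loss of stability were analyzed by Wesson et al. (2016), and by Ben-Khalifa et al. (2017) for Dirac, uniform, Gamma and two-point delay distributions. For the related logistic equation with uniform memory, Nakata (2018) found explicit cycles of large amplitude. With a single lag the shape of a cycle is strongly restricted: it has one maximum and one minimum per period (Mallet-Paret and Sell, 1996). In the opposite direction, Faria and Magalhães (1995) and Choi and LeBlanc (2006) realize prescribed dynamics by delay equations. Their theorems are local near an equilibrium and rely on the freedom to choose the nonlinearity.

In this study, the game and the imitation rule are fixed and only the memory varies. We show that in any snowdrift game the mean is the only restriction on the approximate shape of a stable cycle, with no limit on its amplitude (Theorem 1). This determines the closure of the set of possible long-run distributions (Corollary 2). We then show that with three or more strategies there is a further restriction that holds for every memory (Theorem 2). We are not aware of earlier versions of either theorem.

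Producing a cycle of a given shape is an interpolation problem for the Fourier transform of the memory. The main difficulty is to make the cycle stable while keeping the memory nonnegative. We reduce this to the connectedness of the set on which a certain determinant is positive. Several ideas are borrowed:

- Filters tuned to the harmonics of a period are used in repetitive control (Hara et al., 1988).
- Stabilization by delayed terms that leave a cycle unchanged goes back to Pyragas (1992).
- Closing feedback loops on successively slower time scales is in the spirit of Fisher and Fuller (1958).
- The exchange of indices in Theorem 2 is analogous to the partial transposition test of Peres (1996).

Section 2 introduces the model. Section 3 states the converse theorem and its consequence for finite populations. Section 4 treats long-run statistics and the Hawk–Dove example. Section 5 discusses limitations, and all proofs are collected in Section 6.

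## 2 Notation and the Model

Let $A=(a_{ij})$ be the payoff matrix of a symmetric game with $d$ strategies, and let $\Delta_d$ be the simplex of population shares. We write $\mathbf 1=(1,\dots,1)$. An *interior equilibrium* is a point $\mathbf p\in\operatorname{int}\Delta_d$ with $A\mathbf p\in\mathbb R\mathbf 1$. A *memory* is a Borel probability measure $\mu$ on a bounded interval $[0,r]$ of lags.

A *snowdrift game* has $d=2$, $a_{12}>a_{22}$ and $a_{21}>a_{11}$. For such a game we put
$$\beta=a_{12}-a_{22}+a_{21}-a_{11}>0,\qquad p=\frac{a_{12}-a_{22}}{\beta}\in(0,1),$$
and identify $\Delta_2$ with $[0,1]$ through the share of the first strategy.

A *profile* is a continuous $2\pi$-periodic function $\gamma:\mathbb R\to\Delta_d$. Its *mean* and *distribution* are those of $\gamma(\theta)$ for $\theta$ uniform on $[0,2\pi]$.

### 2.1 Stochastic model

We use the two-strategy process of Aydogmus and Kang (2023). In a population of size $N$, the share $Z$ of the first strategy is updated at times $\tau\in N^{-1}\mathbb Z$ and is interpolated linearly in between. Put $\bar Z(\tau)=\int Z(\tau-s)\,\mu(ds)$. For $\tau\ge0$, given the past, the next step is $\pm1/N$ with probability
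$$Z(\tau)\bigl(1-Z(\tau)\bigr)\bigl[\pm\beta\bigl(p-\bar Z(\tau)\bigr)\bigr]_+,$$
and is zero otherwise. Whenever this process is considered, payoffs are scaled so that $\beta\le4$, which makes these numbers probabilities. The initial history also consists of steps $0,\pm1/N$.

### 2.2 Mean-field equations and stable cycles

The replicator equation with memory $\mu$ is
$$\dot x_i=x_i\bigl((A\bar{\mathbf x})_i-\mathbf x\cdot A\bar{\mathbf x}\bigr),\qquad \bar{\mathbf x}(t)=\int \mathbf x(t-s)\,\mu(ds).\tag{1}$$
For a snowdrift game it reads
$$\dot z=\beta z(1-z)(p-\bar z).\tag{2}$$
The state at time $t$ is the history $z_t=z(t+\cdot)\in C([-r,0])$, with the supremum norm. An *occupation measure* of a solution is a weak limit of $t_j^{-1}\int_0^{t_j}\delta_{\mathbf x(t)}\,dt$ along some sequence $t_j\to\infty$.

A *stable cycle* of (2) is a nonconstant periodic solution in $(0,1)$ whose Floquet multiplier $1$ is algebraically simple and whose other multipliers lie in the open unit disc. We use two standard facts (Hale and Verduyn Lunel, 1993, Chapters 8 and 10; Diekmann et al., 1995, Chapters XIII and XIV).

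**F1.** For a cycle of period $T$, the number $e^{\lambda T}$ is a multiplier if and only if the variational equation has a solution $e^{\lambda t}V(t)$ with $V\ne0$ $T$-periodic. If the multiplier $1$ is not algebraically simple, then there are two independent $T$-periodic solutions, or there is a solution $tV_0+V_1$ with $V_0\neq0$ and $V_1$ both $T$-periodic.

**F2.** The orbit $\mathcal O=\{z_t\}$ of a stable cycle is exponentially asymptotically stable. In particular, for every $\varepsilon_1>0$ there are $\eta\in(0,\varepsilon_1)$ and $T_1$ with the following property. Solutions starting within $\eta$ of $\mathcal O$ stay within $\varepsilon_1$ of it for $t\ge0$, and within $\eta/2$ for $t\ge T_1$.

## 3 From Time Averages to Stable Cycles

### 3.1 A converse to the time averaging property

Dividing (2) by $z(1-z)$ and integrating over a period shows that every cycle in $(0,1)$ has mean $p$. Our main result is the converse.

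**Theorem 1.** *Fix a snowdrift game, a profile $\gamma$ with mean $p$, and $\varepsilon>0$. There is $T_0$ such that, for every $T\ge T_0$, there is a memory $\mu$ for which (2) has a stable cycle $z$ of period $T$ satisfying*
$$\max_t\,\bigl|z(t)-\gamma(2\pi t/T)\bigr|<\varepsilon .$$
*The memory is the sum of an atom at lag zero and a bounded nonnegative density on an interval $[0,r]$ with $r\geq T$.*

The proof is given in Sections 6.1 and 6.2. Some lower bound on $T$ is unavoidable, because $\log(z/(1-z))$ changes at speed at most $\beta$ under every memory.

### 3.2 Results on finite populations

The cycles of Theorem 1 are also seen in the stochastic model.

**Corollary 1.** *Suppose that $\beta\le4$, and let $\gamma,\varepsilon,T,\mu,z$ be as in Theorem 1. There are $\alpha,\eta>0$ such that the following holds for all large $N$ and every initial history within $\eta$ of the orbit of $z$. With probability at least $1-e^{-\alpha N}$, neither strategy is lost before time $e^{\alpha N}$, and*
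$$\min_{\theta}\ \max_{-T\le s\le0}\bigl|Z(t+s)-\gamma(\theta+2\pi s/T)\bigr|<\varepsilon\qquad\text{for all }0\le t\le e^{\alpha N}.$$

The proof is in Section 6.3. Admissible initial histories exist for large $N$. Since $|\dot z|\le1$, one may take $\lfloor Nz\rfloor/N$ at the grid times.

## 4 Long-Run Statistics of Delayed Replicator Equations

### 4.1 Two strategies versus three or more

Let $\mathcal M_p$ be the set of probability measures on $[0,1]$ with mean $p$.

**Corollary 2.** *Fix a snowdrift game and let the memory vary. The weak closure of the set of occupation measures of stable cycles is $\mathcal M_p$. A continuous function $F:[0,1]\to\mathbb R$ has the same time average on all these cycles if and only if it is affine.*

The proof is in Section 6.4. Thus any weakly closed restriction on the long-run distribution that holds for all memories already follows from the time averaging property.

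With more strategies the situation changes, because one memory acts on several payoff differences at once. Below, logarithms of vectors are taken componentwise.

**Theorem 2.**

**(a)** *Consider any game and any memory. Let $m$ be an occupation measure of a solution of (1) that stays in a compact subset of $\operatorname{int}\Delta_d$. For all $\mathbf a,\mathbf b\in\mathbb R^d$ orthogonal to $\mathbf 1$,*
$$\operatorname{Cov}_m(\mathbf a\cdot\log\mathbf x,\ \mathbf b\cdot A\mathbf x)^2\le \operatorname{Var}_m(\mathbf b\cdot\log\mathbf x)\ \operatorname{Var}_m(\mathbf a\cdot A\mathbf x).\tag{3}$$

**(b)** *Suppose that $d\ge3$ and that the game has a unique interior equilibrium $\mathbf p$. There is a profile $\gamma$ in $\operatorname{int}\Delta_d$, with mean $\mathbf p$, whose distribution violates (3) for some such $\mathbf a,\mathbf b$. Moreover, there is $\varepsilon>0$ such that no solution of (1), for any memory and any $T>0$, stays within $\varepsilon$ of $\gamma(2\pi t/T)$ for all $t\ge0$.*

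The proof is in Section 6.5. Note that $\mathbf a$ and $\mathbf b$ change places on the right of (3). For $d=2$ they are proportional, and (3) is the ordinary Cauchy–Schwarz inequality.

### 4.2 Hawk–Dove game as an example

Aydogmus and Kang (2023) simulate the game with $a_{11}=a_{12}=1/2$, $a_{21}=3/2$ and $a_{22}=0$. Here $\beta=3/2$ and $p=1/3$. The mean payoff in state $z$ is $F(z)=2z-\frac32z^2$, so
$$\int F\,dm=\tfrac12-\tfrac32\operatorname{Var}_m(z),\qquad m\in\mathcal M_{1/3}.$$
The variance ranges over $[0,2/9]$. By Corollary 2, the average payoffs of stable cycles are dense in $[1/6,1/2]$. Memory can therefore remove almost two thirds of the equilibrium payoff while leaving the average shares unchanged.

Similarly, Markov's inequality shows that the first strategy is in the majority for at most two thirds of each cycle. This bound cannot be improved. To see this, apply Corollary 2 to the measure with mass $1/(3s)$ at $s>1/2$ and the remaining mass at $0$, and let $s\downarrow1/2$.

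## 5 Conclusion and Discussion

For snowdrift games the time averaging property is the best possible statement about long-run distributions that does not refer to the memory. Every shape compatible with it occurs approximately as a stable cycle, and persists in large finite populations. For three or more strategies it is not best possible, as (3) shows.

Our results have limitations. The memory in Theorem 1 depends on the profile, its density oscillates, and we give no bound on its length. The stability is local. More may be predictable within special classes of memories, such as decreasing ones. For $d\ge3$ we do not characterize the attainable distributions. In particular, since the logarithm is unbounded, (3) need not pass to weak limits of occupation measures whose supports approach the boundary.

## 6 Proofs

Put $y=z-p$ and
$$h(y)=\log\frac{p+y}{1-p-y}-\log\frac p{1-p}.$$
Its Taylor coefficients at zero are $h_j=\bigl((1-p)^{-j}-(-p)^{-j}\bigr)/j$. Thus $h_j>0$ for odd $j$, while for even $j$ we have $h_j=0$ exactly when $p=1/2$.

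We construct $2\pi$-periodic solutions of
$$\frac d{dt}h(y(t))+\int y(t-s)\,\nu(ds)=0,\tag{4}$$
where $\nu$ is a finite positive measure of compact support in $[0,\infty)$ and of mass $|\nu|$. Put $\omega=\beta/|\nu|$, and let $\mu$ be the image of $\nu/|\nu|$ under $s\mapsto s/\omega$. The substitution $z(t)=p+y(\omega t)$ turns (4) into (2). It preserves stability and gives the period $T=2\pi|\nu|/\beta$.

We write $\hat V_k=\frac1{2\pi}\int_0^{2\pi}V(t)e^{-ikt}dt$, and set
$$J=\{\pm1,\dots,\pm n\},\qquad E=\{w\in\mathbb C^J: w_{-k}=\overline{w_k}\},\qquad \mathbb H=\{\zeta:\operatorname{Re}\zeta\ge0\}.$$
We identify $E$ with the real trigonometric polynomials $f=\sum_{k\in J}f_ke^{ikt}$.

### 6.1 Three lemmas

Let $Q$ be a $J\times J$ matrix with $Q_{-k,-l}=\overline{Q_{kl}}$. The polynomial
$$P_Q(w)=\det(Q-\operatorname{diag}w)$$
is real on $E$. For $0<|k|<n$ define
$$\sigma_k=Q_{k,-n}Q_{n,k}-Q_{kk}Q_{n,-n},\qquad \rho_k(Q)=\sigma_{-k}\overline{Q_{n,-n}}-\overline{\sigma_k}\,Q_{n,-n}.$$

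**Lemma 1.** *If $n\ge2$ and $\rho_k(Q)\ne0$ for $1\le k<n$, then $\{w\in E:P_Q(w)>0\}$ is connected.*

*Proof.* Let $J'=J\setminus\{\pm n\}$, and consider $Q-\operatorname{diag}w$ with $w_{\pm n}$ replaced by zero. Let $B_*$ be its determinant and $B_0$ its principal minor on $J'$. For $i,j\in\{\pm n\}$, let $B_{ij}$ be the minor obtained by bordering the $J'$ block with row $i$ and column $j$. Put $q=B_{n,-n}$. These are functions of $w'=(w_1,\dots,w_{n-1})\in\mathbb C^{n-1}$.

On $E$, the numbers $B_0,B_*$ are real and $B_{-i,-j}=\overline{B_{ij}}$. Expansion of the determinant and Sylvester's identity give
$$P_Q=B_0|w_n|^2-2\operatorname{Re}\bigl(\overline{B_{nn}}w_n\bigr)+B_*,\qquad B_0B_*=|B_{nn}|^2-|q|^2 .$$
Fix $w'$ with $q(w')\ne0$. If $B_0\ne0$, then $B_0P_Q=|B_0w_n-B_{nn}|^2-|q|^2$, so $\{w_n:P_Q>0\}$ is a disc or the exterior of a disc. If $B_0=0$, then $B_{nn}\ne0$ and this set is a half-plane. In all cases it is nonempty and connected.

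Next we show that $\{q\ne0\}$ is connected. As a function of one coordinate,
$$q=q_2|w_k|^2+q_+w_k+q_-\overline{w_k}+q_0 .$$
Suppose that $R_k:=q_+\overline{q_2}-\overline{q_-}q_2$ is nonzero. Then $q_2\ne0$, and the set $\operatorname{Im}(q/q_2)=0$ is a line in the $w_k$-plane. The set $\operatorname{Re}(q/q_2)=0$ is a circle, a point or empty. Hence $q$ has at most two zeros in that plane.

The coefficient of $\prod_{1\le l<n,\ l\ne k}|w_l|^2$ in $q$ is
$$\det\begin{pmatrix}Q_{-k,-k}-\overline{w_k}&Q_{-k,k}&Q_{-k,-n}\\ Q_{k,-k}&Q_{kk}-w_k&Q_{k,-n}\\ Q_{n,-k}&Q_{n,k}&Q_{n,-n}\end{pmatrix}
=Q_{n,-n}|w_k|^2+\sigma_{-k}w_k+\sigma_k\overline{w_k}+\text{const}.$$
So $R_k$, as a polynomial in the other coordinates and their conjugates, has the top-degree term $\rho_k(Q)\prod_{l\ne k}|w_l|^4$. In particular, neither $q$ nor any $R_k$ vanishes identically.

Given two points of $\{q\ne0\}$, pass from one to the other by changing one coordinate at a time. After an arbitrarily small perturbation of the two points, $q$ and all the $R_k$ are nonzero at every corner of this route. Consecutive corners lie in a coordinate plane containing at most two zeros of $q$, so they can be joined within $\{q\ne0\}$. This open set is therefore connected.

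The projection of $\{P_Q>0,\ q\ne0\}$ onto $\{q\ne0\}$ is an open surjection with connected fibres. Hence $\{P_Q>0,\ q\neq0\}$ is connected. It is dense in $\{P_Q>0\}$, which proves the lemma. ∎

Let $\Omega_n$ be the convex open set of $f\in E$ with $-p<f(t)<1-p$ for all $t$. Let $\Omega_n^*$ be the subset on which every $f_k\ne0$. It is connected, since only subspaces of real codimension two are removed. For $f\in\Omega_n^*$ put
$$Q(f)_{kl}=\widehat{h'(f)}_{k-l},\qquad c(f)_k=\widehat{h(f)}_k/f_k\qquad(k,l\in J).$$

**Lemma 2.** *Let $n\ge3$. For $f$ in a dense subset of $\Omega_n^*$:*

*(i) $\rho_k(Q(f))\ne0$ for $1\le k<n$;*

*(ii) the gradient of $P_{Q(f)}$ at $c(f)$ is nonzero.*

*Proof.* All the quantities involved are real analytic in $f$. A real analytic function on a connected open set is either identically zero or nonzero on an open dense subset.

(i) With $g=h'(f)$ we have
$$\rho_k(Q(f))=2i\operatorname{Im}\bigl(\hat g_{n-k}\,\hat g_{n+k}\,\overline{\hat g_{2n}}\bigr).$$
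Since $g=h_1+2h_2f+3h_3f^2+\cdots$, the lowest homogeneous term of this triple product at $f=0$ is a nonzero real multiple of
$$S_1\cdot\widehat{f^2}_{n+k}\cdot f_{-n}^2,\qquad S_1=\begin{cases}f_{n-k},&h_2\ne0,\\ \widehat{f^2}_{n-k},&h_2=0.\end{cases}$$
Regard it as a polynomial with real coefficients in independent variables $f_l$, $l\in J$.

The factor $S_1$ is not divisible by $f_n$. Indeed, in the second case it contains $f_1f_{n-k-1}$ if $n-k\ge2$, and $f_2f_{-1}$ if $n-k=1$. The factor $\widehat{f^2}_{n+k}$ has degree one in $f_n$. So the product is divisible by $f_{-n}^2$ but not by $f_n^2$. It is therefore not invariant under $f_l\leftrightarrow f_{-l}$, and hence not real-valued on $E$. Thus (i) holds on an open dense set.

(ii) Put $M(f)=Q(f)-\operatorname{diag}c(f)$. The identity $h'(f)\dot f=\frac d{dt}h(f)$ shows that $M(f)$ annihilates $v=(ikf_k)_{k\in J}$. If $M(f)$ has rank $2n-1$, its adjugate is $v\ell^{\mathsf T}$ for some $\ell\ne0$. Then $\partial P_{Q(f)}/\partial w_k=-v_k\ell_k$ at $c(f)$, and these numbers are not all zero because no $v_k$ vanishes. By analyticity it suffices to find one $f\in\Omega_n^*$ for which the rank is $2n-1$. We do so for every $n\ge1$ by induction.

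For $n=1$, the off-diagonal entry $3h_3f_1^2+O(|f_1|^4)$ is nonzero for small $f_1\neq0$.

Let $n\ge3$, or let $n=2$ and $h_2\ne0$. The function $f\mapsto\widehat{h(f)}_n$ is not identically zero on $\Omega_{n-1}$, since its Taylor series contains $f_1^2f_{n-2}$ or $f_1^2$, respectively. By induction and density, choose $f\in\Omega_{n-1}^*$ at which it is nonzero and at which $M(f)$ has a nonzero minor of order $2n-3$.

Consider $f+2s\cos nt$ as $s\to0$. Then $|c_{\pm n}|\to\infty$, while all entries of $M$ other than these two diagonal ones converge. Border the chosen minor with the rows and columns $\pm n$ and divide by $|c_n|^2$. The result has a nonzero limit, so the rank is $2n-1$ for small $s\ne0$.

There remains the case $n=2$, $p=1/2$. The derivative of the map $c:\Omega_2^*\to E$ is $\operatorname{diag}(1/f_k)M(f)$, so it has the same rank as $M(f)$. Take $f_1=s\sqrt{I_1}$ and $f_2=s\sqrt{I_2}\,e^{-i\psi}$. Expanding the odd function $h$ gives
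$$\begin{aligned}\operatorname{Re}c_1&=h_1+3h_3s^2(I_1+2I_2)+O(s^4),\\ \operatorname{Re}c_2&=h_1+3h_3s^2(2I_1+I_2)+O(s^4),\\ \operatorname{Im}c_2&=5h_5s^4I_1^2\sin2\psi+O(s^6).\end{aligned}$$
The last line comes from the term $5f_1^4f_{-2}$ of $\widehat{f^5}_2$, whose other terms are real multiples of $f_2$. The Jacobian determinant with respect to $(I_1,I_2,\psi)$ at $(1,1,0)$ is $-270h_3^2h_5s^8+O(s^{10})$. So the rank is $3$ for small $s>0$. ∎

**Lemma 3.** *Let $\mathcal P$ be a polynomial on $\mathbb C^J$ that is real on $E$. Suppose that $\{w\in E:\mathcal P(w)>0\}$ is connected and contains $0$. Let $w^*\in E$ be a zero of $\mathcal P$ with nonzero gradient. Then there is a compactly supported $\phi:[0,\infty)\to E$, constant on each interval $[j,j+1)$, whose Laplace transform $\Phi$ has the following properties: $\Phi(0)=w^*$, and the only zero of $\mathcal P\circ\Phi$ in $\mathbb H$ is a simple zero at $0$.*

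*Proof.* Since $E$ spans $\mathbb C^J$ over $\mathbb C$, there is $v\in E$ with $d\mathcal P(w^*)v<0$. Scale $v$ down until $\mathcal P(w^*-v)>0$ and the only zero of $\tau\mapsto\mathcal P(w^*-v+\tau v)$ in the closed complex unit disc is the simple zero $\tau=1$.

Join $0$ to $w^*-v$ by a path in $E\cap\{\mathcal P>0\}$. This path has positive distance from the complex zero set of $\mathcal P$. Subdividing it, we obtain points $w^0=0,\dots,w^{j_*-1}=w^*-v,\ w^{j_*}=w^*$ in $E$ such that
$$\mathcal P\bigl(w^{j-1}+\tau(w^j-w^{j-1})\bigr)\ne0\qquad(\tau\in\mathbb C,\ |\tau|\le1),\tag{5}$$
except for the simple zero at $j=j_*$, $\tau=1$.

Let $X(\xi)=\int_0^1e^{-\xi s}ds$. Then $X(0)=1$ and $X'(0)\ne0$. On $\mathbb H\setminus\{0\}$ we have $|X(\xi)|<1$ and $|X(\xi)|\le2/|\xi|$. Define
$$\Phi^0=0,\qquad\Phi^j(\zeta)=\Phi^{j-1}(\zeta)+X(R_j\zeta)\,(w^j-w^{j-1}),$$
with positive integers $R_j$ chosen successively. Each $\Phi^j$ is the Laplace transform of a step function of the required kind, and $\Phi^j(0)=w^j$.

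Suppose that $\mathcal P\circ\Phi^{j-1}$ has no zero in $\mathbb H$. It tends to $\mathcal P(0)$ at infinity, so it is bounded away from zero there. Since $\Phi^{j-1}$ is bounded on $\mathbb H$, there is $B$, independent of $R_j$, such that $\mathcal P\circ\Phi^j$ has no zero in $\mathbb H$ with $|R_j\zeta|\ge B$. As $R_j\to\infty$,
$$\mathcal P\bigl(\Phi^j(\xi/R_j)\bigr)\to\mathcal P\bigl(w^{j-1}+X(\xi)(w^j-w^{j-1})\bigr)$$
locally uniformly in $\xi\in\mathbb C$.

For $j<j_*$ the limit has no zero in $\mathbb H$ by (5). Hence neither has $\mathcal P\circ\Phi^j$ when $R_j$ is large. For $j=j_*$ the only zero of the limit in $\mathbb H$ is a simple one at $0$. By Hurwitz's theorem, for large $R_{j_*}$ the function $\mathcal P\circ\Phi^{j_*}$ has at most one zero in $\mathbb H$, counted with multiplicity. It vanishes at $0$, so $\Phi=\Phi^{j_*}$ works. ∎

### 6.2 Proof of Theorem 1

*Step 1: a periodically forced equation.* Multiply $\gamma-p$ by a constant slightly below one, take a Fejér mean, and perturb its coefficients. This gives $n\ge3$ and $f\in\Omega_n^*$ satisfying Lemma 2, with $\|p+f-\gamma\|_\infty<\varepsilon/2$. For $\kappa>0$ consider the ordinary differential equation
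$$\frac d{dt}h(y)=\kappa(f-y).\tag{6}$$
The interval $[\min f,\max f]$ is forward invariant, so the period map has a fixed point in it. Let $y$ be the corresponding $2\pi$-periodic solution, and put $g=h'(y)$. Then $0<g_-\le g\le g_+$, with bounds independent of $\kappa$. At an extremum of $y-f$ we have $\dot y=\dot f$, so
$$\|y-f\|_\infty\le g_+\|\dot f\|_\infty/\kappa .$$
Integration of (6) gives $\hat y_0=0$.

On $2\pi$-periodic functions define $\mathcal L(\lambda):H^1\to L^2$ by
$$\mathcal L(\lambda)V=(\lambda+\partial_t)(gV)+\kappa V .$$
For $\operatorname{Re}\lambda>-\kappa/g_+$, the equation $\mathcal L(\lambda)V=F$ is a scalar linear equation for $gV$ whose coefficient $\lambda+\kappa/g$ has positive real part. So $\mathcal L(\lambda)$ is invertible there, with inverse holomorphic in $\lambda$. Pairing the equation with $gV$ and taking real parts gives
$$\|\mathcal L(\lambda)^{-1}\|_{L^2\to L^2}\le\frac{g_+}{\kappa g_-}\qquad(\lambda\in\mathbb H).\tag{7}$$

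*Step 2: the determinant.* Let $\Pi$ be the projection onto the Fourier modes in $J$. Regard $G=\Pi\mathcal L(0)^{-1}\Pi$ as a $J\times J$ matrix, and put $D=\operatorname{diag}(ik)$.

Fix $F$ in the range of $\Pi$, and let $V=\mathcal L(0)^{-1}F$ and $W=h'(f)F/g$. As $\kappa\to\infty$ we have $W\to F$ uniformly. Moreover,
$$\mathcal L(0)(\kappa V-W)=\kappa(F-W)-\partial_t\bigl(h'(f)F\bigr).$$
By (7), $\kappa V\to F$ in $L^2$. Since $\Pi\partial_t$ is bounded on $L^2$,
$$\kappa(F-\kappa\Pi V)=\Pi\partial_t(g\,\kappa V)\to\Pi\partial_t\bigl(h'(f)F\bigr)=DQ(f)F .$$
Thus $\kappa G=I-\kappa^{-1}DQ(f)+o(\kappa^{-1})$. Both $G$ and $D$ preserve $E$. For large $\kappa$ it follows that $\det G>0$ and
$$G^{-1}=\kappa I+DQ_\kappa,$$
where $(Q_\kappa)_{-k,-l}=\overline{(Q_\kappa)_{kl}}$ and $Q_\kappa\to Q(f)$. Define
$$\mathcal P(w)=\det(I+G\operatorname{diag}w)=(n!)^2\det G\cdot P_{Q_\kappa}(\Lambda w),\qquad(\Lambda w)_k=-\frac{\kappa+w_k}{ik}.$$
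The map $\Lambda$ is an affine bijection of $E$. By Lemmas 1 and 2(i), the set $E\cap\{\mathcal P>0\}$ is connected for large $\kappa$. It contains $0$, since $\mathcal P(0)=1$.

For large $\kappa$ we have $\hat y_k\ne0$ for all $k\in J$. Put
$$w_k^*=-\kappa f_k/\hat y_k .$$
Differentiating (6) gives $\mathcal L(0)\dot y=\kappa\dot f=-(\operatorname{diag}w^*)\Pi\dot y$. Hence $I+G\operatorname{diag}w^*$ annihilates $\Pi\dot y\neq0$, and $\mathcal P(w^*)=0$. Also by (6),
$$(\Lambda w^*)_k=\widehat{h(y)}_k/\hat y_k\to c(f)_k .$$
By Lemma 2(ii), the gradient of $\mathcal P$ at $w^*$ is nonzero for large $\kappa$.

Fix $\kappa$ so large that all these statements hold and $\|y-f\|_\infty<\varepsilon/2$. Let $\phi=(\phi_k)_{k\in J}$ and $\Phi=(\Phi_k)_{k\in J}$ be given by Lemma 3.

*Step 3: the memory.* Choose a positive integer $R$ and a number $S$ such that $\phi$ vanishes outside $[0,R)$ and $\sum_{k\in J}|\phi_k|\le S$. Let $M\ge2S$ be arbitrary.

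The function $M(1-s/(2R))_+$ has integral $MR$ over $[0,\infty)$ and is at least $S$ on $[0,R]$. At $\zeta=i\xi$, the real part of its Laplace transform is $M(1-\cos2R\xi)/(2R\xi^2)\ge0$. By the minimum principle, this real part is nonnegative on $\mathbb H$.

Replace the function by its averages on the intervals $[j/H,(j+1)/H)$, where the integer $H$ is so large that the $L^1$ error is below $\kappa/2$. The resulting step function $\phi_0$ and its Laplace transform $\Phi_0$ satisfy
$$\phi_0\ge\sum_{k\in J}|\phi_k|,\qquad\Phi_0(0)=MR,\qquad\kappa+\Phi_0\ne0\ \text{ on }\mathbb H.\tag{8}$$
Set $\Phi_l=0$ for $|l|>n$. For $L$ a positive integer multiple of $2\pi H$, define
$$K_L(s)=\frac1L\sum_{|k|\le n}\phi_k(s/L)\,e^{iks},\qquad\nu_L=\kappa\delta_0+K_L(s)\,ds .$$
The function $K_L$ is real, bounded and supported in $[0,2RL]$. By (8) it is nonnegative. Its Laplace transform is
$$\widetilde K_L(\lambda)=\sum_{|k|\le n}\Phi_k\bigl(L(\lambda-ik)\bigr).\tag{9}$$
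Each $\phi_k$ is constant on the intervals $[j/H,(j+1)/H)$, so $\Phi_k$ vanishes on $2\pi iH\mathbb Z\setminus\{0\}$. Hence $\widetilde K_L(il)=\Phi_l(0)$ for every integer $l$. As $\hat y_0=0$, we get
$$K_L*y=\sum_{k\in J}w_k^*\hat y_ke^{ikt}=-\kappa f .$$
By (6), $y$ is an exact solution of (4) with $\nu=\nu_L$, for every admissible $L$. Its least period is $2\pi$ because $\hat y_1\ne0$.

The mass $|\nu_L|=\kappa+MR$ does not depend on $L$. By the choice of $M$ we therefore obtain every period $T\ge T_0:=2\pi(\kappa+2SR)/\beta$. Also $r\ge T$, since $2RL\ge2\pi$.

*Step 4: stability for large $L$.* The variational equation along $y$ is
$$\partial_t(gv)+\kappa v+K_L*v=0 .$$
Let $\mathcal K_L(\lambda)$ multiply the $l$-th Fourier coefficient by $\widetilde K_L(\lambda+il)$. Put $\zeta=L\lambda$ and
$$\mathcal T_L(\zeta)=I+\mathcal L(\zeta/L)^{-1}\mathcal K_L(\zeta/L).$$
For periodic $V$, the function $e^{\lambda t}V$ solves the variational equation exactly when $\mathcal T_L(\zeta)V=0$. Exponents are defined modulo $i$. By F1, multipliers of modulus at least one therefore correspond to $\zeta\in\mathbb H$ with $|\operatorname{Im}\zeta|\le L/2$.

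Since the $\phi_k$ are compactly supported step functions, $|\Phi_k(\zeta)|\le C/(1+|\zeta|)$ for $\operatorname{Re}\zeta\ge-1$. So (9) gives
$$\widetilde K_L(\zeta/L+il)=\Phi_l(\zeta)+O(1/L),\tag{10}$$
uniformly in $l\in\mathbb Z$, $\operatorname{Re}\zeta\ge-1$ and $|\operatorname{Im}\zeta|\le L/2$. By (7) and (10), there is $B$ such that, for all large $L$, we have $\|\mathcal T_L(\zeta)-I\|<1$ at all relevant $\zeta$ with $|\zeta|\ge B$. These $\zeta$ give no multipliers.

On $\mathcal U=\{|\zeta|<B+1,\ \operatorname{Re}\zeta>-1\}$, we have uniformly in operator norm
$$\mathcal T_L(\zeta)\to\mathcal T(\zeta)=I+\mathcal L(0)^{-1}\operatorname{diag}\bigl(\Phi_l(\zeta)\bigr)_{l\in\mathbb Z}.$$
Split $L^2$ into the modes $|l|\le n$ and $|l|>n$. The limit $\mathcal T$ acts as the identity on the second space. So for large $L$ the second diagonal block of $\mathcal T_L$ is invertible. Its Schur complement $\mathcal S_L(\zeta)$ is a holomorphic matrix of order $2n+1$, which converges uniformly on $\mathcal U$ to the first diagonal block $\mathcal S(\zeta)$ of $\mathcal T(\zeta)$.

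The mean of $\mathcal L(0)^{-1}F$ is $\hat F_0/\kappa$. Hence all off-diagonal entries in the row of $\mathcal S$ with index $0$ vanish, and
$$\det\mathcal S(\zeta)=\bigl(1+\Phi_0(\zeta)/\kappa\bigr)\,\mathcal P(\Phi(\zeta)).$$
By (8) and Lemma 3, its only zero in $\mathbb H$ is a simple zero at $0$. By Hurwitz's theorem, for large $L$ the function $\det\mathcal S_L$ has at most one zero in $\mathbb H\cap\{|\zeta|\le B\}$, counted with multiplicity. Since $\mathcal T_L(0)\dot y=0$, this zero is $\zeta=0$.

Fix such an $L$. Then $1$ is the only multiplier of modulus at least one. As the zero is simple, $\ker\mathcal T_L(0)$ is one-dimensional and $\|\mathcal T_L(\zeta)^{-1}\|=O(1/|\zeta|)$ near $0$.

Suppose finally that $tV_0+V_1$ solves the variational equation, with $V_0,V_1$ periodic. Writing $\mathcal N=\mathcal L+\mathcal K_L$, substitution gives
$$\mathcal N(0)V_0=0,\qquad\mathcal N'(0)V_0+\mathcal N(0)V_1=0 .$$
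Hence $\mathcal T_L(L\lambda)(V_0+\lambda V_1)=O(|\lambda|^2)$. It follows that $V_0+\lambda V_1=O(|\lambda|)$, so $V_0=0$. By F1 the multiplier $1$ is algebraically simple, and the cycle is stable. ∎

### 6.3 Proof of Corollary 1

We follow the block argument of Benaïm and Weibull (2003), which was adapted to delays by Aydogmus and Kang (2023).

Choose $\varepsilon_1>0$ such that $2\varepsilon_1$ is smaller than both $\varepsilon-\max_t|z(t)-\gamma(2\pi t/T)|$ and the distance of the cycle from $\{0,1\}$. Take $\eta$ and an integer $T_1$ from F2, and divide time into blocks of length $T_1$.

The right side of (2) is a $2\beta$-Lipschitz functional on histories with values in $[0,1]$, and $Z$ is $1$-Lipschitz. On each block, $Z$ therefore satisfies the integral form of (2) up to two terms. One is an error of at most $2\beta T_1/N$. The other is a linearly interpolated martingale with $NT_1$ increments bounded by $2/N$.

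Compare $Z$ with the solution of (2) that has the same history at the start of the block. By Grönwall's inequality and the maximal Azuma–Hoeffding inequality, the conditional probability that they differ by $\eta/2$ or more during the block is at most $2e^{-cN}$ for large $N$. Here $c>0$ does not depend on the history.

If a block starts within $\eta$ of $\mathcal O$ and no such deviation occurs, then the history stays within $2\varepsilon_1$ of $\mathcal O$ and ends the block within $\eta$ of it. Take $\alpha=c/3$. A union bound over $\lceil e^{\alpha N}\rceil$ blocks gives a failure probability below $e^{-\alpha N}$ for large $N$. Since $r\ge T$, both assertions follow. ∎

### 6.4 Proof of Corollary 2

Occupation measures of cycles lie in the closed set $\mathcal M_p$. Conversely, let $m\in\mathcal M_p$. Its quantile function, rescaled to $[0,2\pi)$ and extended periodically, has distribution $m$. The Fejér means of this function are profiles with mean $p$, and they converge to it in $L^1$. Applying Theorem 1 to them with $\varepsilon\to0$ gives stable cycles whose occupation measures converge weakly to $m$.

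If $F$ has the same average on all stable cycles, then $\int F\,dm=F(p)$ for all $m\in\mathcal M_p$. Taking $m$ supported on two points $s<p<s'$ gives
$$\frac{F(p)-F(s)}{p-s}=\frac{F(s')-F(p)}{s'-p}.$$
So $F$ is affine. The converse is clear. ∎

### 6.5 Proof of Theorem 2

(a) Let the solution stay in the compact set $\mathcal C\subset\operatorname{int}\Delta_d$ for $t\ge0$, and redefine it to be constant for $t\le0$. Its translates lie in a compact space of uniformly Lipschitz paths $\mathbb R\to\mathcal C$, with the topology of local uniform convergence.

Average the translates along the times defining $m$ and pass to a subsequence. This gives a shift-invariant probability measure $\mathbb P$ on paths whose time-zero marginal is $m$. It is supported on limits of translates as $t\to\infty$, and these solve (1) on all of $\mathbb R$. The shifts induce a strongly continuous unitary group $U_t$ on $L^2(\mathbb P)$.

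For $\mathbf a\perp\mathbf 1$ put
$$u_{\mathbf a}=\mathbf a\cdot\log\mathbf x(0)-\mathbb E[\mathbf a\cdot\log\mathbf x(0)],\qquad v_{\mathbf a}=\mathbf a\cdot A\mathbf x(0).$$
By (1), $\frac d{dt}\,\mathbf a\cdot\log\mathbf x=\mathbf a\cdot A\bar{\mathbf x}$. Therefore
$$U_tu_{\mathbf a}-u_{\mathbf a}=\int_0^t\!\!\int U_{t'-s}v_{\mathbf a}\,\mu(ds)\,dt'.\tag{11}$$
Taking expectations gives $\mathbb Ev_{\mathbf a}=0$.

By the spectral theorem, $L^2(\mathbb P)$ can be identified unitarily with another $L^2$ space on which $U_t$ is multiplication by $e^{it\xi}$, for a real measurable function $\xi$. We keep the same names for the images of $u_{\mathbf a}$ and $v_{\mathbf a}$. Dividing (11) by $t$ and letting $t\to0$ along a sequence gives
$$i\xi\,u_{\mathbf a}=v_{\mathbf a}\int e^{-i\xi s}\mu(ds)\qquad\text{almost everywhere}.$$
The same identity holds for $\mathbf b$. Where $\xi\ne0$, the two identities imply $u_{\mathbf a}v_{\mathbf b}=u_{\mathbf b}v_{\mathbf a}$. Where $\xi=0$, they imply $v_{\mathbf a}=v_{\mathbf b}=0$, so this equality holds there as well. Hence
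$$|\langle u_{\mathbf a},v_{\mathbf b}\rangle|\le\int|u_{\mathbf a}||v_{\mathbf b}|=\int|u_{\mathbf b}||v_{\mathbf a}|\le\|u_{\mathbf b}\|\,\|v_{\mathbf a}\|,$$
which is (3).

(b) Choose distinct real numbers $\chi_1,\dots,\chi_d$ with $\sum_ip_i\chi_i=0$, and put $w_i=p_i\chi_i$. Then $A\mathbf w\notin\mathbb R\mathbf 1$, since otherwise $\mathbf p+s\mathbf w$ would be an interior equilibrium for all small $s$. Let $\mathcal V$ be the plane spanned by $\mathbf 1$ and $A\mathbf w$. We have
$$\log(\mathbf p+s\mathbf w)-\log\mathbf p=s(\chi_i)_i-\tfrac12s^2(\chi_i^2)_i+O(s^3).$$
As $d\ge3$, the vectors $\mathbf 1$, $(\chi_i)_i$ and $(\chi_i^2)_i$ are linearly independent. So the left side lies outside $\mathcal V$ for some small $s>0$. By continuity there is a small $s'>0$ such that the interior points $\mathbf x^+=\mathbf p+s\mathbf w$ and $\mathbf x^-=\mathbf p-s'\mathbf w$ satisfy $\log\mathbf x^+-\log\mathbf x^-\notin\mathcal V$.

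Choose $\mathbf a\perp\mathcal V$ with $\mathbf a\cdot(\log\mathbf x^+-\log\mathbf x^-)\ne0$, and choose $\mathbf b\perp\mathbf 1$ with $\mathbf b\cdot A\mathbf w\ne0$. For the probability measure on $\{\mathbf x^+,\mathbf x^-\}$ with mean $\mathbf p$, the left side of (3) is positive. The right side is zero, because $\mathbf a\cdot A\mathbf x^+=\mathbf a\cdot A\mathbf x^-$.

Take a periodic step function with this distribution. A Fejér mean $\gamma$ of sufficiently high order is a profile in the segment $[\mathbf x^-,\mathbf x^+]$, has mean $\mathbf p$, and still violates (3).

Finally, suppose that a solution stays within a small $\varepsilon$ of $\gamma(2\pi t/T)$. Then it stays in a fixed compact subset of $\operatorname{int}\Delta_d$. For any of its occupation measures, each side of (3) differs by $O(\varepsilon)$ from its value for the distribution of $\gamma$, uniformly in $\mu$ and $T$. For small $\varepsilon$ this contradicts (a). ∎
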